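# From Mixture Optima to Exponential Majorities in Byzantine Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When up to $f$ of $n$ clients are Byzantine, no algorithm can be guaranteed to minimize the average of the honest clients' costs. Su and Vaidya proposed to minimize some convex combination of those costs instead. They gave a gradient method that does so for scalar arguments and left vector arguments open. We determine how large an honest majority a fast gradient method needs in dimension $d$. For quadratic costs with a common Hessian, mixture optima are barycenters and $n>(d+1)f$ suffices. We show that an arbitrarily small difference in curvature raises the threshold for linear convergence to $n/f=2^{\Theta(d)}$. Above the threshold, our method converges linearly to an exact honest mixture optimum. When $n/f$ is polynomial in $d$, every deterministic algorithm needs $2^{\Omega(d/\log^2 d)}$ gradient queries to reach accuracy $\varepsilon=2^{-O(\log^3 d)}$. Hence the scalar method has no vector extension whose cost is polynomial in $n$, $d$ and $1/\varepsilon$ and whose resilience is polynomial in $d$.

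## 1 Introduction

In distributed learning, each of $n$ clients holds a convex cost $h_i:\mathbb R^d\to\mathbb R$, and up to $f$ clients may behave arbitrarily. A faulty client can imitate an honest client with unusual data, so the minimizer of the honest average cannot be identified. Su and Vaidya (2015) therefore asked for a minimizer of $\sum_i\alpha_ih_i$, where $\alpha$ is any probability vector supported on the honest clients. We call such a point an *honest mixture optimum*.

For $d=1$ and $n>3f$, an iterative gradient method reaches this goal (Su and Vaidya, 2016). Its analysis uses the convexity of the set of honest mixture optima. Convexity fails for $d\ge2$, and the vector case was left open. Later multidimensional methods either assume redundancy among the costs or converge only to a bounded region (Gupta and Vaidya, 2020; Kuwaranancharoen et al., 2024).

Existence is not the obstacle. By the theorem of Greenberg (1979) on supermajority voting, if $n>(d+1)f$ then some point is weakly Pareto optimal for every set of $n-f$ clients. The question we study is whether a gradient method can find such a point efficiently.

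Our starting point is an observation of Salehi et al. (2026), made for personalized fine-tuning. Under shared curvature, the optimum of a mixture of tasks is the barycenter of the task optima. It therefore carries linear information about the mixture weights, and pure components can be sought by reweighting. We use this observation in both directions. Gradient steps minimize quadratic models with shared curvature, so they obey the barycentric identity exactly, and this leads to an algorithm. Conversely, slightly unequal curvatures let an optimum record *adaptive* measurements of its own mixture. These measurements can reweight the mixture until it exposes one client on which the optimum depends, and that client may be Byzantine. Our contributions are the following.

- **Stable aggregation.** No continuous aggregation rule stays in the convex hull of the honest inputs if $n\le2^df$. A Lipschitz rule does so if $n>(d2^d+1)f$ (Theorem 1).
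- **Query lower bounds.** Linear convergence is impossible for $n\le2^{cd}f$, where $c>0$ is an absolute constant. For polynomial $n/f$, nearly exponentially many queries are needed. Both bounds hold for condition numbers arbitrarily close to one (Theorems 2 and 3).
- **SafeStep.** With a large enough majority, a gradient method converges to an exact honest mixture optimum at the rate of ordinary gradient descent (Theorem 4). For small curvature dispersion, the required majority matches the lower bound up to the constant in the exponent (Corollary 1).

**Closest work.** The scalar algorithms of Su and Vaidya (2015, 2016) are the closest positive results. Multidimensional agreement (Mendes et al., 2015) finds a point in the hull of the honest inputs when $n>(d+1)f$, which handles quadratic costs with a common Hessian. Robust gradient methods (Allouah et al., 2023; Gaucher et al., 2026) tolerate a constant fraction of faults, but their error bounds do not vanish. To our knowledge, neither a linearly convergent method nor a superpolynomial query lower bound was known for the vector problem. Appendix A gives further comparisons and credits the techniques we borrow.

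## 2 Problem Formulation

A server communicates with clients $[n]=\{1,\dots,n\}$. An unknown set $\mathcal H$ of at least $n-f$ clients is honest, where $1\le f<n$. A *query* names a client $i$ and a point $x$. An honest client returns $h_i(x)$ and $\nabla h_i(x)$, and a Byzantine client returns anything. Unmarked norms are Euclidean or spectral.

**Assumption 1 (Regular Costs).** *Each honest cost is $\mu$-strongly convex and $L$-smooth, with $\|\nabla h_i(0)\|\le G$. For honest $i$ and $j$, the map $\nabla h_i-\nabla h_j$ is $\chi\mu$-Lipschitz. The server knows $\mu$, $L$, $G$ and $\chi$.*

Write $\kappa=L/\mu$. The *curvature dispersion* $\chi$ is adapted from Salehi et al. (2026). It is not an additional restriction, since one can always take $\chi=\kappa-1$. For a probability vector $\alpha$ and a set $S$ of clients, define

$$\theta(\alpha)=\arg\min_x\sum_i\alpha_ih_i(x),\qquad Y(S)=\{\theta(\alpha):\operatorname{supp}\alpha\subseteq S\}.$$

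An output $x$ is **$\varepsilon$-valid** if $\operatorname{dist}(x,Y(\mathcal H))\le\varepsilon$. We count queries and do not restrict the server's computation.

The server is a convenience. On a complete synchronous network with $n>3f$, clients can emulate a deterministic server by Byzantine broadcast. Conversely, a server can simulate any protocol in which the clients access their costs through values and gradients and agree on an output.

## 3 The Cost of Finding an Honest Mixture Optimum

We first explain where the exponential threshold comes from, and then prove that it binds every algorithm. All proofs are in Appendix B.

### 3.1 Barycentric Geometry and Stable Aggregation

If the costs are quadratics with a common Hessian and minimizers $\theta_i$, then

$$\theta(\alpha)=\sum_i\alpha_i\theta_i. \tag{1}$$

This is the identity of Salehi et al. (2026, Theorem 1). Call an aggregator $A:(\mathbb R^d)^n\to\mathbb R^d$ *safe* if $A(a)\in\operatorname{conv}\{a_i:i\notin B\}$ whenever $|B|\le f$. By (1), a safe aggregator applied to the minimizers solves the quadratic case. Safe aggregators exist exactly when $n>(d+1)f$ (Mendes et al., 2015).

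For general costs one would aggregate gradient steps repeatedly, and a contraction argument then needs the aggregator to be stable. For $s<n$ and $|B|\le s$, define

$$\mathcal W_B=\Big\{\alpha:\ \sum_i\alpha_i=1,\ \ 0\le\alpha_i\le\tfrac1{n-s},\ \ \alpha_i=0\text{ for }i\in B\Big\},$$

$$Z_B(a)=\Big\{\sum_i\big(\alpha_i-\tfrac1n\big)a_i:\ \alpha\in\mathcal W_B\Big\}.$$

Thus $Z_B(a)$ consists of corrections that turn the mean $\bar a$ into a nearly uniform mixture avoiding $B$. We measure configurations by the seminorm $|a|_*=\min_c\max_i\|a_i-c\|$.

**Theorem 1 (Threshold for Stable Aggregation).**

*(a) If $n\le2^df$, no safe aggregator is continuous.*

*(b) Let $s=(d2^d+1)f<n$. There is a map $p$ with $p(a)\in\bigcap_{|B|\le f}Z_B(a)$ and*

$$\|p(a)-p(a')\|\le\frac{2\gamma_ds}{n}\,|a-a'|_*,$$

*where $\gamma_d$ depends only on $d$. In particular, $\bar a+p(a)$ is a Lipschitz safe aggregator.*

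Part (a) is a binary search. A continuous rule must commit to its coarse coordinates before it sees much finer ones. Each finer coordinate then halves a set of clients on which the output depends.

### 3.2 Client Extraction and Query Lower Bounds

An arbitrary algorithm need not be continuous. We therefore build the search into the costs, and arrange that it fails only at solutions of a hard fixed-point problem.

Let $\mathrm{FP}(k,\lambda,\delta)$ be the following problem. Given an evaluation oracle for a map $F:[-1,1]^k\to[-1,1]^k$ that is $\lambda$-Lipschitz in $\ell_\infty$, find $z$ with $\|F(z)-z\|_\infty\le\delta$.

**Theorem 2 (Extracting a Client from a Mixture).** *There is an absolute constant $C_0$ with the following property. Let $k,m\ge2$, $\lambda\ge1$, $\delta\in(0,1]$ and $\tau\in(0,\frac12]$, and suppose that*

$$d\ge C_0\,k\log k\log m,\qquad \varepsilon\le\Big(\frac{\delta\tau}{k\lambda}\Big)^{C_0\log^2m}.$$

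*Each instance $F$ of $\mathrm{FP}(k,\lambda,\delta)$ determines smooth costs $h_1,\dots,h_m$ on $\mathbb R^d$ such that:*

1. *$\|\nabla^2h_i(x)-I\|\le\tau$ for all $x$, and $\|\nabla h_i(0)\|\le1$;*
2. *$h_i(x)$ and $\nabla h_i(x)$ can be computed from $O(k\log m)$ evaluations of $F$;*
3. *if $\operatorname{dist}(x,Y([m]\setminus\{i\}))\le\varepsilon$ for every $i$, then a solution of the instance can be computed from $x$ with $O(k\log m)$ evaluations of $F$.*

The construction splits $x$ into $O(\log m)$ blocks at rapidly decreasing scales. At a mixture optimum, the rescaled block $y_t$ satisfies a reweighted form of (1),

$$y_t\approx\sum_i\alpha_i\,w_{t,i}\,v_{t,i},$$

where the vectors $v_{t,i}$ are fixed and the weights $w_{t,i}$ depend on earlier blocks. Unless some block encodes a fixed point, the successive reweightings eliminate all but a few clients while keeping the total mass at least one. The last block then determines the mixture weights of the remaining clients. One of these weights is positive, so the optimum cannot be explained without that client.

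**Theorem 3 (Query Lower Bounds).** *There are absolute constants $c,C>0$ with the following property. Let $m=\lceil n/f\rceil$ and $\chi\in(0,1]$, and set $\mu=1-\chi/4$, $L=1+\chi/4$ and $G=1$. Let $k$ be the largest integer with $C_0k\log k\log m\le d$.*

*(a) If $k\ge3$, every deterministic algorithm that guarantees an $\varepsilon$-valid output makes $\Omega(\varepsilon^{-ck/\log^2m})$ queries as $\varepsilon\to0$. The implied constant depends on $d$, $m$ and $\chi$.*

*(b) If $k\ge C$ and $\varepsilon\le(\chi/d)^{C\log^2m}$, every randomized algorithm whose output is $\varepsilon$-valid with probability at least $1-1/(3m)$ makes at least $2^{ck}/(Cd)-1$ queries in the worst case.*

Part (a) applies whenever $m\le2^{c'd}$, for an absolute $c'>0$. For $m=d^{O(1)}$ and constant $\chi$, part (b) gives $2^{\Omega(d/\log^2d)}$ queries at accuracy $2^{-O(\log^3d)}$.

The failure probability in (b) is of the right order. Minimizing the cost of one uniformly random client is efficient and fails with probability at most $f/n<2/m$. On these instances, no efficient algorithm improves that guarantee by more than a constant factor.

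## 4 SafeStep: A Linearly Convergent Method

Let $g_i(x)=x-\nabla h_i(x)/L$ and $\rho=1-1/\kappa$. For honest $i$, the map $g_i$ is $\rho$-Lipschitz. The point $g_i(x)$ minimizes a quadratic model of $h_i$ with Hessian $LI$, so (1) applies to these steps. In particular,

$$x=\theta(\alpha)\iff x=\sum_i\alpha_ig_i(x). \tag{2}$$

SafeStep averages the reported steps and adds a slowly moving correction $p^t$.

**Algorithm 1 (SafeStep).** Set $x_0=0$. Let $a_i^0$ be client $i$'s reported value of $g_i(0)$, projected onto the ball of radius $G/L$ about the origin. For $t=0,1,\dots$:

1. Set $x_{t+1}=\bar a^t+p^t$ and $D_t=\|x_{t+1}-x_t\|$.
2. Query every client at $x_{t+1}$. Let $\xi_i$ be the reported step minus $a_i^t$, projected onto the ball of radius $\rho D_t$ about the origin.
3. Choose $i_0$ such that at least $n-f$ of the $\xi_i$ lie within $\chi D_t/\kappa$ of $\xi_{i_0}$. Project every $\xi_i$ onto the ball of radius $2\chi D_t/\kappa$ about $\xi_{i_0}$.
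4. Set $a_i^{t+1}=a_i^t+\xi_i$.

**Choosing the correction.** The *Lipschitz rule* takes $p^t=p(a^t)$ from Theorem 1(b). Its constant $\gamma_d$ is not explicit. The *tracking rule* has explicit constants and updates the correction once every $K=\lceil2\kappa\rceil$ rounds. Whenever the set of admissible corrections becomes wide relative to the current accuracy, it commits to a hyperplane through that set. This happens at most $d$ times. Appendices B.4 and B.5 define the rule.

**Theorem 4 (Exact Linear Convergence).** *Under Assumption 1, suppose that one of the following holds:*

- *$s=(d2^d+1)f$ and $n>s\max\{1,\,8\gamma_d\chi\}$, and SafeStep uses the Lipschitz rule;*
- *$s=(d+1)!\,f$ and $n>s\max\{1,\,4\cdot16^{d+1}\chi\}$, and SafeStep uses the tracking rule.*

*Then, for every Byzantine behavior, there is a probability vector $\alpha$ supported on $\mathcal H$, with all $\alpha_i\le1/(n-s)$, such that*

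$$\|x_t-\theta(\alpha)\|\le\frac{4G}{\mu}\,2^{-\lfloor t/K\rfloor}\qquad\text{for all }t.$$

Thus $O(\kappa\log(G/(\mu\varepsilon)))$ rounds suffice, and at least $n-s$ honest clients receive positive weight.

Call $(n,f,d)$ *linearly solvable* if, for some $\chi>0$ and all $\mu,L,G$, a deterministic algorithm finds an $\varepsilon$-valid point with $O(\log(1/\varepsilon))$ queries. The implied constant may depend on every parameter except $\varepsilon$. Theorems 3(a) and 4 give the following.

**Corollary 1 (Exponential Resilience Threshold).** *There is an absolute $c>0$ such that $(n,f,d)$ is linearly solvable if $n/f>d2^d+1$, and is not linearly solvable if $\lceil n/f\rceil\le2^{cd}$.*

For any fixed $\chi>0$ independent of $d$, the tracking rule places the threshold between $2^{\Omega(d)}$ and $2^{O(d\log d)}$.

## 5 Conclusion and Future Work

Honest mixture optima that are valid against every choice of faulty clients exist once $n>(d+1)f$. Under exactly shared curvature they are easy to locate. Under any positive dispersion, converging to them linearly requires an exponentially large honest majority, and a polynomial majority admits no polynomial query algorithm.

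Three gaps remain. For constant dispersion, our bounds differ by a factor $\log d$ in the exponent. Theorem 4 assumes smoothness and strong convexity, and we do not know whether its factor $\chi$ is necessary. Finally, the upper bounds count queries, and we have not made the server's computation efficient.

## Appendix A. Related Work

**Byzantine optimization and agreement.** Gupta and Vaidya (2020) and Zhu et al. (2022) obtain exact convergence when large subsets of clients share their minimizers. We make no such assumption. Kuwaranancharoen et al. (2024) give scalable multidimensional algorithms that converge to a bounded region containing the honest minimizer. Cambus et al. (2026) study more practical alternatives to validity in the convex hull. Our lower bounds give a further reason for such relaxations, since they persist far above the threshold for multidimensional agreement.

**Mixture geometry.** Salehi et al. (2026) use (1) to recover task experts and mixture weights from client models. They bound the departure from (1) by a curvature dispersion. They do not consider faulty clients or query complexity.

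**Borrowed techniques.** Intersecting hulls by Helly's theorem is the safe-area argument of Mendes et al. (2015). Steps 2 and 3 of SafeStep resemble the Lipschitz filter of Damaskinos et al. (2018) and centered clipping (Karimireddy et al., 2021). Recursion on dimension also appears in nested convex body chasing (Bansal et al., 2018). Isolating a coordinate by successive linear measurements is standard in adaptive sparse recovery (Indyk et al., 2011). The shifted grids in Lemma 1 follow Chan (1998).

## Appendix B. Theoretical Results and Proofs

Besides Helly's theorem and the Paley–Zygmund inequality, we use four published results.

- **Lipschitz selection** (Fefferman and Shvartsman, 2018). Let $\Phi$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every restriction of $\Phi$ to at most $2^d$ points has a $\lambda$-Lipschitz selection, then $\Phi$ has a $\gamma_d\lambda$-Lipschitz selection, where $\gamma_d$ depends only on $d$.
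- **Deterministic fixed points** (Hirsch et al., 1989). For each $k\ge3$ there is $\lambda$ such that deterministic algorithms for $\mathrm{FP}(k,\lambda,\delta)$ need $\Omega(\delta^{-(k-2)})$ evaluations as $\delta\to0$.
- **Randomized fixed points** (Babichenko, 2016). There are absolute constants $\lambda_0,\delta_0$ such that solving $\mathrm{FP}(k,\lambda_0,\delta_0)$ with probability $2/3$ needs $2^{\Omega(k)}$ evaluations.
- **Restricted isometry** (Baraniuk et al., 2008). For $m\ge2$ and $\ell\ge1$, there are unit vectors $v_1,\dots,v_m$ in dimension $O(\ell\log m)$ with $\|\sum_iz_iv_i\|\ge\|z\|/2$ whenever $z$ has at most $\ell$ nonzero entries.

### B.1 Stable Aggregation

For $|B|\le s$, the set $Z_B(a)$ is nonempty, compact and convex, and it shrinks as $B$ grows. If $\alpha\in\mathcal W_\emptyset$, then $(\alpha_i-1/n)_+\le\alpha_is/n$. Hence $\sum_i|\alpha_i-1/n|\le2s/n$. Since these coefficients sum to zero,

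$$\Big\|\sum_i\big(\alpha_i-\tfrac1n\big)a_i\Big\|\le\frac{2s}{n}|a|_*. \tag{3}$$

**Proof of Theorem 1(a).** Suppose that $A$ is safe and continuous. Say that a probability vector $\alpha$ *represents* $A(a)$ if $\sum_i\alpha_ia_i=A(a)$. We prove the following claim for $t=0,\dots,d$. There are a configuration $a$ supported on the first $t$ coordinates and a set $S$ with $|S|\le2^{d-t}f$ such that every representation of $A(a)$ has $\alpha(S)>0$. At $t=d$ this contradicts safety.

For $t=0$, take $a=0$ and $S=[n]$. Given $(a,S)$ for some $t<d$, split $S$ into sets $S^+$ and $S^-$ of size at most $2^{d-t-1}f$. Let $a(\eta)$ agree with $a$, except that coordinate $t+1$ equals $\pm\eta$ on $S^\pm$.

For small $\eta>0$, every representation of $A(a(\eta))$ has $\alpha(S)>0$. Otherwise, compactness and continuity would give a representation of $A(a)$ with $\alpha(S)=0$. Fix such an $\eta$.

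For every representation, coordinate $t+1$ of $A(a(\eta))$ equals $\eta(\alpha(S^+)-\alpha(S^-))$. If this coordinate is nonnegative, every representation has $\alpha(S^+)>0$. Otherwise every representation has $\alpha(S^-)>0$. This proves the claim for $t+1$. ∎

**Proof of Theorem 1(b).** Let $\Phi(a)=\bigcap_{|B|\le f}Z_B(a)$. Take configurations $a^1,\dots,a^N$ with $N\le2^d$, and concatenate them client by client into $\mathbf a\in(\mathbb R^{dN})^n$.

The union of any $dN+1$ sets of size at most $f$ has size at most $s$. So any $dN+1$ of the sets $Z_B(\mathbf a)$ with $|B|\le f$ intersect. By Helly's theorem, all of them share a point $(p^1,\dots,p^N)$.

Then $p^j\in\Phi(a^j)$ for each $j$, which also shows that $\Phi$ has nonempty values. Taking $B=\emptyset$, a single $\alpha\in\mathcal W_\emptyset$ produces all the $p^j$. By (3), $\|p^j-p^l\|\le(2s/n)|a^j-a^l|_*$. Now apply the Lipschitz selection theorem with the pseudometric $|a-a'|_*$. ∎

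### B.2 Client Extraction

Set $Q=k\lambda/(\delta\tau)\ge4$. All implied constants in this subsection are absolute.

**Lemma 1 (A direction field with hidden zeros).** *There is a smooth map $U:\mathbb R^k\to\mathbb R^k$ such that:*

1. *$\langle y,U(y)\rangle\ge-\frac12$ for all $y$;*
2. *any $y$ with $\|U(y)\|<12$ explicitly yields a solution of the instance $F$;*
3. *$U$ and its first two derivatives are bounded by $Q^{O(1)}$;*
4. *$U(y)$ and its Jacobian can be computed from $k+1$ evaluations of $F$.*

**Proof.**

**Step 1. Extend the displacement.** Let $\pi_R$ be the projection onto $[-R,R]^k$, and put $V(z)=\pi_2(z)-F(\pi_1(z))$. Then $V$ is $(1+\lambda)$-Lipschitz in $\ell_\infty$, and $\|V\|_\infty\le3$. If $|z_j|\ge2$, then $\operatorname{sign}(z_j)V_j(z)\ge1$. Since $F$ takes values in $[-1,1]^k$, we also have

$$\|\pi_1(z)-F(\pi_1(z))\|_\infty\le\|V(z)\|_\infty.$$

**Step 2. Smooth it locally.** Put $\omega=\delta/(1+\lambda)$. Take $k+1$ cubical grids of side $\omega$, where grid $g\in\{0,\dots,k\}$ is shifted by $g\omega/(k+1)$ in every coordinate. Each coordinate of a point $z$ is at distance less than $\omega/(2k+2)$ from a wall in at most one grid. So in some grid, $z$ is at least this far from every wall.

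For each cube, with center $c$, choose a smooth bump $\beta_c$ with values in $[0,1]$. It is supported in the open cube and equals one at the points of the cube that are at least $\omega/(2k+2)$ from its boundary. Products of one-dimensional bumps achieve this with first and second derivatives bounded by $Q^{O(1)}$. At every point, $\sum_c\beta_c\ge1$ and at most $k+1$ terms are nonzero. Define

$$\tilde V=\frac{\sum_c\beta_cV(c)}{\sum_c\beta_c}.$$

Then $\|\tilde V-V\|_\infty\le\delta/2$ and $\|\tilde V\|_\infty\le3$. Coordinates with $|z_j|\ge2$ contribute nonnegatively to $\langle z,\tilde V(z)\rangle$, so this inner product is at least $-6k$.

**Step 3. Rescale.** Set $U(y)=(24/\delta)\tilde V(z)$, where $z=(288k/\delta)y$. Properties 1, 3 and 4 follow from Step 2. If $\|U(y)\|<12$, then $\|V(z)\|_\infty\le\delta$, so $\pi_1(z)$ is a solution. ∎

Set $T=\lceil22\ln m\rceil\le24\ln m$ and $\ell=\lceil25k\ln(9\sqrt k)\rceil$.

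**Lemma 2 (Few clients survive).** *There are vectors $v_{t,i}\in\{\pm1\}^k$, for $t\in[T]$ and $i\in[m]$, with the following property. For all $U_1,\dots,U_T$ of norm at least $12$, fewer than $\ell$ indices $i$ satisfy $\langle v_{t,i},U_t\rangle>-3$ for every $t$.*

**Proof.** Draw all signs independently and uniformly. Fix a $1/(4\sqrt k)$-net of the unit sphere with at most $(9\sqrt k)^k$ points. Let $u_t$ be the net point nearest to $U_t/\|U_t\|$. A surviving index satisfies $\langle v_{t,i},u_t\rangle>-\frac12$ for every $t$.

For a fixed unit vector $u$, the variable $\langle v_{t,i},u\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. By Paley–Zygmund, it is at most $-\frac12$ with probability at least $3/32$. For a fixed tuple of net points, the indices therefore survive independently, each with probability at most $(29/32)^T\le m^{-2}$. The probability that some tuple has $\ell$ survivors is at most

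$$(9\sqrt k)^{kT}\,m^{\ell}\,m^{-2\ell}<1.\qquad∎$$

**Proof of Theorem 2.**

**Step 1. Define the weights.** Let $v_{T+1,1},\dots,v_{T+1,m}$ be restricted isometry vectors for sparsity $\ell$. For large $C_0$ they fit in dimension $d-kT$, after padding with zeros. Split $x=(x_1,\dots,x_{T+1})$, where the first $T$ blocks have dimension $k$. Put $y_t=x_t/\eta^t$, with $\eta$ chosen below.

Let $\psi$ be the convolution of $z\mapsto(z+2)_+$ with a fixed smooth symmetric probability density supported on $[-1,1]$. Then $\psi$ vanishes on $(-\infty,-3]$, has bounded first and second derivatives, and satisfies $(z+2)_+\le\psi(z)\le|z|+3$. For $t\in[T+1]$, define

$$w_{t,i}(y)=\prod_{u<t}\psi\big(\langle v_{u,i},U(y_u)\rangle\big).$$

By Lemma 1, $0\le w_{t,i}\le W$ for some $W=Q^{O(T)}$ with $W\ge1$ that does not depend on $F$.

**Step 2. Define the costs.** Put $R=2W/\tau$. Choose a smooth scalar function $\sigma$ with

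$$\sigma(z)=z\ \text{ for }|z|\le R,\qquad|\sigma|\le3R,\qquad0\le\sigma'\le1,\qquad|\sigma''|\le1/R.$$

Apply it coordinatewise, and set

$$\phi_{t,i}(y)=w_{t,i}(y)\,\langle v_{t,i},\sigma(y_t)\rangle,\qquad h_i(x)=\tfrac12\|x\|^2-\sum_{t=1}^{T+1}\eta^{2t}\phi_{t,i}(y).$$

By the product rule, some $\Lambda=Q^{O(T)}$ with $\Lambda\ge1$ bounds $\|U\|$, $\|\nabla_y\phi_{t,i}\|$ and $\|\nabla_y^2\phi_{t,i}\|$ everywhere. It depends on neither $F$ nor $\eta$. Choose

$$\eta=\frac{\tau}{20\,\ell\,(T+1)^3\Lambda}.$$

Then $\eta\ge Q^{-O(T)}$. For large $C_0$, the hypothesis on $\varepsilon$ gives $\varepsilon\le\eta^{T+2}/2$.

**Step 3. Verify regularity and access.** The term with index $t$ contributes $-\eta^{2t-a-b}\nabla^2_{y_ay_b}\phi_{t,i}$ to block $(a,b)$ of $\nabla^2h_i$, for $a,b\le t$.

The weight $w_{t,i}$ does not depend on $y_t$. So the contributions with $a=b=t$ together form a diagonal matrix whose entries have magnitude at most $W/R=\tau/2$. There are at most $(T+1)^3$ other contributions, each of norm at most $\eta\Lambda$. Hence $\|\nabla^2h_i-I\|\le\tau$.

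Also $\|\nabla h_i(0)\|\le(T+1)^2\eta\Lambda\le1$. This proves property 1. Property 2 follows from Lemma 1, using $(k+1)T$ evaluations.

**Step 4. Derive the reweighted barycentric identity.** Call $\alpha$ a *witness* for $x$ if $\|x-\theta(\alpha)\|\le\varepsilon$. By property 1, a witness satisfies $\|\sum_i\alpha_i\nabla h_i(x)\|\le\eta^{T+2}$. Direct differentiation gives

$$\eta^{-t}\nabla_{x_t}h_i=y_t-w_{t,i}\,\sigma'(y_t)\odot v_{t,i}-\sum_{u>t}\eta^{2(u-t)}\nabla_{y_t}\phi_{u,i},$$

where $\odot$ is the coordinatewise product. Averaging with weights $\alpha$ yields

$$y_t=\sigma'(y_t)\odot\sum_i\alpha_iw_{t,i}v_{t,i}+e_t,\qquad\|e_t\|\le\eta+T\eta^2\Lambda\le2\eta.$$

Therefore $\|y_t\|_\infty\le W+1\le R$, and every entry of $\sigma'(y_t)$ equals one. For every witness and every $t\in[T+1]$, we obtain

$$y_t=\sum_i\alpha_iw_{t,i}v_{t,i}+e_t,\qquad\|e_t\|\le2\eta. \tag{4}$$

The weights $w_{t,i}$ depend on $x$ but not on the witness.

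**Step 5. Show that mass survives.** Let $M_t=\sum_i\alpha_iw_{t,i}$, so that $M_1=1$. Using $\psi(z)\ge z+2$, then (4), then Lemma 1, we get

$$M_{t+1}\ge2M_t+\langle y_t-e_t,U(y_t)\rangle\ge2M_t-\tfrac12-2\eta\Lambda\ge2M_t-1.$$

Hence $M_{T+1}\ge1$.

**Step 6. Extract a client.** Let $x$ satisfy the hypothesis of property 3. Suppose for contradiction that $\|U(y_t)\|\ge12$ for all $t\le T$. Write $w_i=w_{T+1,i}$. By Lemma 2, fewer than $\ell$ of the $w_i$ are nonzero.

Take any witness $\alpha$. By Step 5, some $i$ has $\alpha_iw_i\ge1/\ell$. By hypothesis, there is also a witness $\alpha'$ with $\alpha'_i=0$. Subtract the two instances of (4) at $t=T+1$ and apply restricted isometry:

$$\frac1\ell\le\big\|\big((\alpha_j-\alpha'_j)w_j\big)_j\big\|\le2\Big\|\sum_j(\alpha_j-\alpha'_j)w_jv_{T+1,j}\Big\|\le8\eta.$$

This contradicts the choice of $\eta$. So $\|U(y_t)\|<12$ for some $t\le T$. We find this $t$ with $(k+1)T$ evaluations, and Lemma 1 gives a solution. ∎

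### B.3 Query Lower Bounds

**Proof of Theorem 3.** Apply Theorem 2 with $\tau=\chi/4$. Partition the clients into $m$ nonempty groups of size at most $f$, and give cost $h_i$ to group $i$. Assumption 1 holds because $2\tau\le\chi\mu$.

Consider $m$ scenarios. In scenario $i$, group $i$ is Byzantine but answers every query truthfully. The algorithm's run has the same distribution in all scenarios. Suppose it fails with probability at most $1/(3m)$ in each. Then, with probability at least $2/3$, its output is within $\varepsilon$ of $Y([m]\setminus\{i\})$ for every $i$. For a deterministic algorithm this always holds.

By Theorem 2, an algorithm making $N$ queries therefore solves $\mathrm{FP}(k,\lambda,\delta)$ with $O((N+1)k\log m)=O((N+1)d)$ evaluations.

For (a), take $\lambda$ from the deterministic fixed-point bound and set $\delta=(k\lambda/\tau)\,\varepsilon^{1/(C_0\log^2m)}$. This gives $N=\Omega(\varepsilon^{-(k-2)/(C_0\log^2m)})$, and $k-2\ge k/3$.

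For (b), take $(\lambda,\delta)=(\lambda_0,\delta_0)$. For large $C$, the assumed bound on $\varepsilon$ implies the one in Theorem 2. The randomized fixed-point bound then gives the claim. ∎

### B.4 Tracking a Safe Correction

Let $E$ be a $d$-dimensional affine Euclidean space. A *nested family of order $s$* assigns a nonempty compact convex set $Z_B\subseteq E$ to each $B\subseteq[n]$ with $|B|\le s$, such that $Z_{B'}\subseteq Z_B$ whenever $B\subseteq B'$. Write $d_H$ for Hausdorff distance.

**Lemma 3 (Tracking rule).** *Let $s=(d+1)!\,f$, let $r_j=r_02^{-j}>0$, and let $\Gamma_d=4(16^d-1)$. There is an online rule that receives nonempty compact convex sets $(Z_B^j)_{|B|\le s}$ at each time $j\ge0$ and outputs $p_j\in E$, with the following guarantee. Suppose that some nested family of order $s$ satisfies $d_H(Z_B^j,Z_B)\le r_j$ for all $B$ and all $j\le J$. Then, for all $j\le J$,*

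$$\max_{|B|\le f}\operatorname{dist}(p_j,Z_B)\le\Gamma_dr_j,\qquad\|p_j-p_{j-1}\|\le\Gamma_dr_j\quad(j\ge1).$$

**Proof.** We use induction on $d$. For $d=0$, output the only point of $E$. Now let $d\ge1$ and $s'=s/(d+1)=d!\,f$.

**Step 1. Follow the intersection while it is small.** Any $d+1$ of the sets $Z_B$ with $|B|\le s'$ intersect. By Helly's theorem, all of them contain a common point $p^*$. The compact convex set

$$P_j=\{p\in E:\operatorname{dist}(p,Z_B^j)\le r_j\text{ for all }|B|\le s'\}$$

therefore contains $p^*$. As long as $\operatorname{diam}P_j\le16r_j$, output any $p_j\in P_j$. Then $\|p_j-p^*\|\le16r_j$, and both conclusions hold with constant $48\le\Gamma_d$.

**Step 2. Commit to a hyperplane.** Let $j_0$ be the first time at which $\operatorname{diam}P_{j_0}>16r$, where $r=r_{j_0}$. Let $q^-$ be the point of $P_{j_0}$ nearest to $p_{j_0-1}$. Since $p^*\in P_{j_0}$, we have $\|q^--p_{j_0-1}\|\le32r$. If $j_0=0$, take any $q^-\in P_0$.

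By convexity, some $q^+\in P_{j_0}$ has $\|q^+-q^-\|=8r$. Let $c$ be the midpoint of $q^-$ and $q^+$, and let $E'$ be their bisecting hyperplane. Call signed distance from $E'$ *height*.

Let $X$ be any of the sets $Z_B$ or $Z_B^j$, with $|B|\le s'$ and $j_0\le j\le J$. Then $X$ has points within $3r$ of $q^+$ and of $q^-$. By convexity, at every height in $[-r,r]$, the set $X$ contains a point within $7r$ of $c$. In particular,

$$\hat X=\{z\in X\cap E':\|z-c\|\le8r\}$$

is nonempty.

**Step 3. Show that sections are stable.** Let $X$ and $X'$ be two such sets with $d_H(X,X')\le\zeta$, where $0<\zeta\le r$. We claim that $d_H(\hat X,\hat X')\le16\zeta$.

Take $z\in\hat X$, and take $z'\in X'$ with $\|z-z'\|\le\zeta$. The height $b$ of $z'$ satisfies $|b|\le\zeta$. Put $\nu=\zeta/r$. By Step 2, there is $e\in X'$ at height $-(1-\nu)b/\nu$ with $\|e-c\|\le7r$. The point $z''=(1-\nu)z'+\nu e$ lies in $X'\cap E'$, and

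$$\|z''-c\|\le(1-\nu)(8r+\zeta)+7\nu r\le8r,\qquad\|z''-z\|\le\zeta+15\nu r=16\zeta.$$

The claim follows by symmetry.

**Step 4. Recurse.** The sets $\hat Z_B$ form a nested family of order $s'$ in $E'$. From time $j_0$ on, run the $(d-1)$-dimensional rule on the sets $\hat Z_B^j$, with accuracies $16r_j$. Since $\hat Z_B\subseteq Z_B$, all required bounds hold with constant $16\Gamma_{d-1}$, except possibly the step at time $j_0$. For that step, pass through $\hat Z_\emptyset$, $c$ and $q^-$:

$$\|p_{j_0}-p_{j_0-1}\|\le(16\Gamma_{d-1}+8+4+32)\,r\le\Gamma_dr.\qquad∎$$

### B.5 Convergence of SafeStep

**Proof of Theorem 4.**

**Step 1. Honest reports are never changed.** We show by induction that $a_i^t=g_i(x_t)$ for honest $i$. This holds at $t=0$.

Given the claim at time $t$, honest increments have norm at most $\rho D_t$ and pairwise distances at most $\chi D_t/\kappa$. So any honest index can serve as $i_0$. Conversely, since $n>2f$, every admissible $\xi_{i_0}$ lies within $\chi D_t/\kappa$ of an honest increment. Hence neither projection moves an honest increment, and the claim holds at time $t+1$.

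The second projection moves each $\xi_i$ along the segment toward $\xi_{i_0}$, so it preserves the bound $\|\xi_i\|\le\rho D_t$. Therefore

$$|a^{t+1}-a^t|_*\le\frac{2\chi}{\kappa}D_t,\qquad D_{t+1}\le\rho D_t+\|p^{t+1}-p^t\|. \tag{5}$$

Let $B^*=[n]\setminus\mathcal H$ be the set of faulty clients.

**Step 2. Analyze the Lipschitz rule.** By Theorem 1(b) and (5),

$$D_{t+1}\le\Big(\rho+\frac{4\gamma_ds\chi}{n\kappa}\Big)D_t\le\Big(1-\frac1{2\kappa}\Big)D_t.$$

The point $x_1$ is a convex combination of the $a_i^0$, so $D_0\le G/L$. Hence $x_t$ converges to some $x_\infty$, with $\|x_t-x_\infty\|\le(2G/\mu)e^{-t/(2\kappa)}$. This implies the stated rate. Moreover, $p^t\in Z_{B^*}(a^t)$ for all $t$.

**Step 3. Analyze the tracking rule.** Set

$$\Gamma=4\cdot16^d,\qquad b_j=\frac{2G}{L}2^{-j},\qquad r_j=\frac{b_j}{2\Gamma}.$$

At round $jK$, give $Z_B^j=Z_B(a^{jK})$ to the rule of Lemma 3. Use its output $p_j$ as $p^t$ for $jK\le t<(j+1)K$.

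We prove by induction on $J$ that $D_{JK}\le b_J$ and $\operatorname{dist}(p_J,Z_{B^*}^J)\le b_J/2$.

For $J=0$, apply Lemma 3 with the nested family $(Z_B^0)$. This gives the second bound. It also places $x_1$ within $b_0/2$ of a convex combination of the $a_i^0$, so $D_0\le G/L+b_0/2=b_0$.

Now let $J\ge1$. For $j<J$ and $0\le u<K$, (5) gives $D_{jK+u}\le\rho^ub_j$. So the steps of phase $j$ have total length at most $\kappa b_j$. By (3) and (5), for all $j\le J$,

$$d_H(Z_B^j,Z_B^J)\le\sum_{l=j}^{J-1}\frac{2s}{n}\cdot\frac{2\chi}{\kappa}\cdot\kappa b_l\le\frac{8s\chi}{n}\,b_j\le r_j,$$

where the last inequality uses $n\ge16\Gamma s\chi$.

Lemma 3 therefore applies with the nested family $(Z_B^J)$. It gives $\operatorname{dist}(p_J,Z_{B^*}^J)\le b_J/2$ and $\|p_J-p_{J-1}\|\le b_J/2$. Since $\rho^K\le1/4$,

$$D_{JK}\le\rho^Kb_{J-1}+b_J/2\le b_J.$$

This completes the induction. Summing over phases, $x_t$ converges to some $x_\infty$, and

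$$\|x_t-x_\infty\|\le2\kappa\,b_{\lfloor t/K\rfloor}=\frac{4G}{\mu}\,2^{-\lfloor t/K\rfloor}.$$

**Step 4. Identify the limit.** Under either rule, $\operatorname{dist}(p^{jK},Z_{B^*}(a^{jK}))\to0$. By Step 1, there are $\alpha^j\in\mathcal W_{B^*}$ with

$$\Big\|x_{jK+1}-\sum_{i\in\mathcal H}\alpha_i^j\,g_i(x_{jK})\Big\|\to0.$$

A subsequence of $(\alpha^j)$ converges to some $\alpha\in\mathcal W_{B^*}$, and then $x_\infty=\sum_{i\in\mathcal H}\alpha_ig_i(x_\infty)$. By (2), $x_\infty=\theta(\alpha)$. ∎
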